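# A Short Proof of the Extended Tensor-Eigenvalue Criterion: Positivity of Polynomials from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign of a quadratic form is decided by the eigenvalues of its matrix. Cui, Zhang, Jardón-Kojakhmetov, and Cao recently gave a counterpart for nonhomogeneous real polynomials, in terms of one interior and two boundary quantities. We give a short, self-contained proof of their criterion. A single minimization of a Rayleigh quotient yields an inequality that contains both the definite and the semidefinite test, with no coordinate correspondence and no Lagrange multipliers. The proof allows a constant term and shows that the definite test needs strict positivity only of the interior quantity. We also derive their domain-of-attraction theorem, which concerns a quartic Lyapunov derivative with a definite quadratic part, from one Cauchy–Schwarz inequality. Under the same hypotheses, this gives a larger radius.

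**Index Terms:** Tensor, eigenvalue, Rayleigh quotient, positive polynomial, stability.

## I. Introduction

A symmetric matrix is positive definite exactly when its eigenvalues are positive, and the usual proof minimizes its Rayleigh quotient. Qi [2] extended this test to even-order supersymmetric tensors, and Lim [3] developed tensor eigenvalues from the multilinear Rayleigh quotient. These results concern homogeneous forms.

Lyapunov derivatives of polynomial systems, however, usually mix several degrees. The classical remedy is to homogenize with an extra variable; see Huang, Nie, and Yuan [4] for its use in optimization. The homogeneous definiteness test still does not apply, because a polynomial that vanishes at the origin never has a definite homogenization.

Cui, Zhang, Jardón-Kojakhmetov, and Cao [1] address this with an extended tensor-eigenvalue problem (ETEP). Their central result is the positivity criterion [1, Theorem 3]. Its proof, the only one we know of, starts from a four-part proposition relating $\mathbb R^n\setminus\{0\}$ to a punctured hemisphere. It obtains semidefiniteness from the constrained optimality conditions and Euler's identity. It then uses semidefiniteness, and the same two tools again, to obtain definiteness.

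In this paper, we consider the same class of polynomials,

$$
P(x)=\sum_{j=m}^{k}A_jx^j,\qquad x\in\mathbb R^n,\quad 0\le m\le k,\quad k\ge1. \tag{1}
$$

No parity assumption is made on $m$ or $k$. The constant case $k=0$ is trivial.

**Contributions.** First, in Section III, we prove the whole criterion using only compactness and elementary differentiation. The simplification is to treat negative values and zeros of $P$ together, by selecting an interior minimizer as in the proof of Rolle's theorem. This selection and the Rayleigh quotient are both classical. Second, in Section IV, we shorten and sharpen the proof of the domain-of-attraction bound [1, Theorem 6] in its original quartic setting. Section V illustrates both results.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\otimes$ is the Kronecker product. Points of $\mathbb R^{n+1}$ are written $z=(x,t)$ with $x\in\mathbb R^n$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

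## II. Preliminaries

A real tensor $A$ of order $j$ is *supersymmetric* if permuting its indices leaves its entries unchanged. We write $A(v_1,\dots,v_j)$ for its multilinear form and $Ax^j=A(x,\dots,x)$. All tensors below are supersymmetric, and $A_0x^0$ is a constant. We call $P$ *positive definite* if $P(x)>0$ for all $x\ne0$, and *positive semidefinite* if $P(x)\ge0$ for all $x$.

The homogenization of (1) is the form of degree $k$

$$
\widetilde P(x,t)=\sum_{j=m}^{k}t^{k-j}A_jx^j .
$$

Substitution gives

$$
\widetilde P(x,0)=A_kx^k,\qquad \widetilde P(x,t)=t^kP(x/t)\quad(t>0). \tag{2}
$$

## III. Extended Tensor-Eigenvalue Characterization of Positivity

### A. Interior and boundary quantities

The ETEP of [1, (9)–(10)] is the system

$$
\nabla\widetilde P(z)=\lambda z,\qquad \|z\|=1,\qquad t>0. \tag{3}
$$

We call $\lambda$ an *interior eigenvalue* if (3) has a real solution with $x\neq0$. As in [1], let $\lambda_{\rm int}$ be the infimum of the interior eigenvalues, or $+\infty$ if there are none, and put

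$$
\alpha_\infty=\min_{\|u\|=1}A_ku^k,\qquad
\beta_0=\min_{\|u\|=1}A_mu^m,\qquad
\underline\lambda=\min\{\lambda_{\rm int},\alpha_\infty,\beta_0\}.
$$

### B. Spectral criterion for positivity

The following is [1, Theorem 3], with the second sentence of item 1 added.

**Theorem 1 (Extended tensor-eigenvalue criterion).** *Let $P$ be as in (1).*

1. *If $\underline\lambda>0$, then $P$ is positive definite. It is enough that $\underline\lambda\ge0$ and $\lambda_{\rm int}>0$.*
2. *$P$ is positive semidefinite if and only if $\underline\lambda\ge0$.*

*The condition $\underline\lambda>0$ is not necessary for positive definiteness.*

*Proof.* **Sufficiency.** Let $\alpha_\infty,\beta_0\ge0$. Then $P(0)\ge0$, since $P(0)$ equals $\beta_0$ or $0$. Suppose that $P(y)\le0$ for some $y\ne0$. The quotient

$$
Q(z)=\widetilde P(z)/\|z\|^k
$$

is smooth for $z\neq0$ and constant on rays. By compactness, it attains a minimum $\mu\le Q(y,1)\le0$ on $\{z\ne0:t\ge0\}$.

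By (2), $Q\ge\alpha_\infty\ge0$ where $t=0$, and $Q=P(0)\ge0$ where $x=0$. Hence some minimizer $z$ has $t>0$ and $x\ne0$: take any minimizer if $\mu<0$, and take $(y,1)$ if $\mu=0$. Scale $z$ to unit length. Since $t>0$, it is an unconstrained local minimizer, so

$$
0=\nabla Q(z)=\nabla\widetilde P(z)-k\mu z .
$$

Thus $k\mu$ is an interior eigenvalue, and

$$
\boxed{\;\lambda_{\rm int}\le k\mu\le\frac{k\,P(y)}{(1+\|y\|^2)^{k/2}}\;} \tag{4}
$$

So $\lambda_{\rm int}\ge0$ rules out $P(y)<0$, and $\lambda_{\rm int}>0$ rules out $P(y)\le0$.

**Necessity.** Let $P\ge0$. For each unit vector $u$ and each solution of (3), the numbers

$$
A_ku^k=\lim_{r\to\infty}\frac{P(ru)}{r^k},\qquad
A_mu^m=\lim_{r\to0^+}\frac{P(ru)}{r^m},\qquad
\lambda=z^\top\nabla\widetilde P(z)=k\,t^kP(x/t) \tag{5}
$$

are nonnegative, where the last equality is Euler's identity with (2). Hence $\underline\lambda\ge0$.

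Finally, $x_1^2+x_2^4$ is positive definite and has $\alpha_\infty=0$. ∎

**Remark 1 (Comparison with the original proof).** Both proofs obtain an eigenvector by minimization, and (5) is the necessity argument of [1] in direct form. The saving lies in the sufficiency part.

- Since $Q$ is constant on rays, it can be evaluated at $(y,1)$ itself. This removes [1, Proposition 2].
- Differentiating $Q$ gives the eigenvalue equation and the eigenvalue together. No multiplier has to be introduced and then identified.
- Inequality (4) covers $P(y)=0$. This removes the separate argument for definiteness.

**Remark 2 (Constant terms).** The proof in [1] uses $\widetilde P(0,1)=0$, so as written it treats $P(0)=0$. The argument above also covers $P(0)\ne0$, which occurs for the Motzkin polynomial in [1, Example 2].

### C. An exact test for definiteness

The weaker hypothesis in item 1 is also necessary. This supplement is not used in Theorem 1, and it is the only place where we need an outside result.

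**Lemma 1 (Cartwright and Sturmfels [5, Theorem 5.5]).** *If $F$ is a form of degree at least two, then the system $\nabla F(z)=\lambda z$, $z^\top z=1$ is solvable for only finitely many $\lambda$.*

**Corollary 1.** *Let $P$ be as in (1), with $k\ge2$. Then $P$ is positive definite if and only if $\underline\lambda\ge0$ and $\lambda_{\rm int}>0$.*

*Proof.* Sufficiency is item 1 of Theorem 1. If $P$ is positive definite, then $P\ge0$ by continuity, so $\underline\lambda\ge0$. Every interior eigenvalue is positive by (5), and there are finitely many by Lemma 1. Hence $\lambda_{\rm int}>0$. ∎

## IV. Unfolding Constraints and the Domain of Attraction

### A. Split design

We recall the setting of [1, Theorem 6]. Let $\dot x=f(x)$ be a polynomial system for which $V(x)=\frac12\|x\|^2$ satisfies

$$
S(x):=-\dot V(x)=A_2x^2+A_3x^3+A_4x^4 .
$$

Fix $\alpha\in(0,1)$, and let $T$ be the supersymmetric tensor on $\mathbb R^{n+1}$ with

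$$
Tz^4=(1-\alpha)t^2A_2x^2+tA_3x^3+A_4x^4. \tag{6}
$$

Then $S(x)=\alpha A_2x^2+Tz^4$ at $z=(x,1)$. The $(2,2)$-unfolding of $T$ is the symmetric matrix $M_{\rm int}$ defined by

$$
(a\otimes b)^\top M_{\rm int}(c\otimes d)=T(a,b,c,d).
$$

### B. Guaranteed domain of attraction

**Theorem 2.** *In this setting, suppose that $\alpha A_2\succeq\eta I$ and $M_{\rm int}\succeq-\varepsilon I$, where $\eta>0$ and $\varepsilon\ge0$. Put*

$$
c_\alpha=\frac{1+2\alpha}{3\alpha},\qquad \kappa=\frac{(1-\alpha)\eta}{6\alpha}.
$$

1. *If $\varepsilon\le\kappa$, the origin is globally exponentially stable.*
2. *If $\varepsilon>\kappa$ and $c_\alpha\eta>2\varepsilon$, the domain of attraction of the origin contains the ball $\|x\|<R_*$, where*

$$
R_*^2=\frac{c_\alpha\eta/\varepsilon-2}{1-\kappa^2/\varepsilon^2}.
$$

*Proof.* The matrix hypotheses persist when $\varepsilon$ increases, so in case 1 we may take $\varepsilon=\kappa$. Thus $\varepsilon\ge\kappa>0$ in both cases.

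Let $z=(x,1)$, $e=(0,1)$, and $r=\|x\|$. By (6), $Te^4=0$. Differentiating (6) twice in $t$ gives

$$
12\,T(z,z,e,e)=2(1-\alpha)A_2x^2\ge12\kappa r^2 .
$$

The Cauchy–Schwarz inequality for $M_{\rm int}+\varepsilon I\succeq0$, applied to $z\otimes z$ and $e\otimes e$, therefore yields

$$
(\kappa r^2+\varepsilon)^2\le\varepsilon\big(Tz^4+\varepsilon(1+r^2)^2\big). \tag{7}
$$

Solve for $Tz^4$, add $\alpha A_2x^2\ge\eta r^2$, and use $\eta+2\kappa=c_\alpha\eta$. This gives

$$
S(x)\ge g(r)\,r^2,\qquad g(r)=c_\alpha\eta-2\varepsilon-\Big(\varepsilon-\frac{\kappa^2}{\varepsilon}\Big)r^2 .
$$

The function $g$ is nonincreasing for $r\ge0$. It equals $\eta$ in case 1 and is positive on $[0,R_*)$ in case 2.

Let $r_0=\|x(0)\|>0$ satisfy $g(r_0)>0$. Then $\dot V<0$ on the sphere of radius $r_0$, so the trajectory stays in the closed ball of that radius and exists for all times $\tau\ge0$. In this ball $\dot V\le-2g(r_0)V$, and hence $\|x(\tau)\|\le r_0\exp(-g(r_0)\tau)$. ∎

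**Remark 3.** Theorem 2 contains [1, Theorem 6], which asserts global asymptotic stability for $\varepsilon=0$ and the radius $\sqrt{c_\alpha\eta/\varepsilon-2}$ for $0<2\varepsilon<c_\alpha\eta$. The vectors $z\otimes z$ and $e\otimes e$ already appear in [1], where the matrix inequality is applied to their difference and a cross term is computed entry by entry. Inequality (7) uses all their linear combinations at once, which produces the extra term $\kappa^2r^4/\varepsilon$.

## V. Illustrative Examples

### A. Example 1: A definite polynomial with vanishing boundary quantities

For $P(x)=x_1^2+x_2^4$, one has $\alpha_\infty=\beta_0=0$. System (3) reads

$$
2t^2x_1=\lambda x_1,\qquad 4x_2^3=\lambda x_2,\qquad 2tx_1^2=\lambda t,\qquad x_1^2+x_2^2+t^2=1,\qquad t>0 .
$$

If $x_1=0$, then $\lambda=0$ and $x_2=0$, so the solution is not interior. Otherwise $x_1^2=t^2=\lambda/2$ and $x_2^2\in\{0,\lambda/4\}$, giving $\lambda\in\{1,4/5\}$. Thus $\lambda_{\rm int}=4/5$, and Theorem 1 certifies definiteness although $\underline\lambda=0$.

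### B. Example 2: The controller of [1]

For their three-dimensional design, the authors of [1] report $\alpha=0.7$, $\eta=4.658019$, and $\varepsilon=0.01$, with a guaranteed radius of about $23.03$. These values give $\kappa\approx0.333>\varepsilon$. By Theorem 2, any controller satisfying the two matrix inequalities with these values is globally exponentially stabilizing. We have not recomputed their numerical solution.

## VI. Conclusion

The extended tensor-eigenvalue criterion follows from the Rayleigh-quotient inequality (4) and the evaluations (5). The same proof identifies a weaker sufficient condition for definiteness, which is exact by the finiteness theorem of Cartwright and Sturmfels. For the quartic split design, the Cauchy–Schwarz inequality (7) recovers the domain-of-attraction bound, enlarges it, and gives global stability when $\varepsilon\le(1-\alpha)\eta/(6\alpha)$.
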